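\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\worst}{\mathrm{worst}}

\title{Uniform satisficing or efficient optimizing:\\ The price of learning the aspiration level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk-sensitive satisficing ($RS$) model values an action by its number of trials multiplied by the excess of its mean reward over an aspiration level. It has finite regret in the $K$-armed bandit problems when a suitable level is given. We determine what it can achieve when the level must be learned, allowing every possible learning rule. Our main result covers all value functions of the form $w(\text{trials})\times(\text{mean}-\text{aspiration})$ with $w$ positive and nondecreasing. None of them both has uniformly finite satisficing regret at a fixed level and admits a learning rule with logarithmic regret on every instance and polynomially sublinear regret in the worst case. For $RS$ we find the price up to constants. On an instance with two optimal actions and $K-2$ poor ones, the regret after $n$ steps multiplied by the worst-case regret is at least of order $Kn$. When the optimal action is unique, the best coefficient of $\ln n$ is exactly $K-1$ times the Lai--Robbins term of the second-best action. One explicit rule attains this coefficient together with the minimax rate $\sqrt{Kn}$. Finally, we show that a value function outside the product form has both abilities.
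\end{abstract}

\section*{Introduction}

A reinforcement learning agent that insists on the best action can never finish exploring, and its regret grows at least logarithmically~\cite{LR}. An agent that \textit{satisfices} in the sense of Simon~\cite{Simon} needs only an action above its aspiration level, and it can find one at a finite total cost~\cite{BPR,Michel,Feng}. It is natural to hope that one mechanism can serve both purposes: the agent would always satisfice, and it would optimize by adjusting its aspiration.

Tamatsukuri and Takahashi~\cite{TT} analyzed a simple candidate. The risk-sensitive satisficing ($RS$) model chooses the action that maximizes $n_i(E_i-R)$, where $n_i$ is the number of trials of the action, $E_i$ is its mean reward, and $R$ is the aspiration level. Using a normal approximation, they derived a finite regret bound for $R$ between the two highest reward probabilities. They left open the problem of learning $R$ online, reporting that a preliminary algorithm performed comparably to Thompson sampling but had no guarantee.

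The problem reaches beyond that model. The same value function underlies case-based optimization in decision theory~\cite{GS}. Moreover, learning $R$ is equivalent to tuning an exploration bonus proportional to $1/n_i$, which is the shape used in reward-biased estimation~\cite{Liu} and, up to a shift of the count, in AlphaGo Zero~\cite{Silver}.

In this paper, we solve the problem for arbitrary learning rules. First, we prove that uniform satisficing and efficient optimizing, both defined below, are incompatible for every value function $w(n_i)(E_i-R)$. Second, we prove two quantitative lower bounds for $RS$: a polynomial trade-off between its regret on a fixed instance and its worst-case regret, and a coefficient of $\ln n$ that exceeds the Lai--Robbins coefficient by a factor of up to $K-1$. Third, we construct a learning rule that matches both bounds. We then show that the incompatibility disappears if the product form is given up, and we compare the results with earlier work.

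\section*{Methods}

\subsection*{Bandit Problems and Regret}

An instance is a vector $p\in[0,1]^K$ with $K\ge2$. Action $i$ yields independent Bernoulli rewards with mean $p_i$. We write $p^*=\max_ip_i$ and $\Delta_i=p^*-p_i$, and $\Delta$ denotes the smallest positive gap. Let $n_i=n_i(t)$ be the number of choices of action $i$ in the first $t$ steps. Let $E_i[k]$ be the mean of its first $k$ rewards, and let $E_i=E_i[n_i]$. We set
\[
\regret(n;p)=\sum_i\Delta_i\,\EE[n_i(n)],\qquad \worst(n)=\sup_p\regret(n;p).
\]
A policy is \textit{consistent} if $\regret(n;p)=o(n^\epsilon)$ for every $\epsilon>0$ and every $p$ with a unique optimal action. The Bernoulli relative entropy is denoted by $\kl(x,y)$. We use Wald's identity and the following standard facts.

\begin{itemize}
\item[(F1)] Hoeffding's maximal inequality: for $m,\gamma>0$,
\[
P(\exists k\ge m:\ E_i[k]\le p_i-\gamma)\le e^{-2m\gamma^2},
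\]
and likewise for upward deviations.
\item[(F2)] For $0<\gamma<p_i$ and $x\le p_i-\gamma$, we have $\kl(x,p_i)\ge\kl(x,p_i-\gamma)+2\gamma^2$. Hence, by Chernoff's bound, for every real $y$,
\[
P\bigl(E_i[k]\le p_i-\gamma,\ k\,\kl(E_i[k],p_i-\gamma)\ge y\bigr)\le e^{-y-2k\gamma^2}.
\]
\item[(F3)] There is an absolute constant $c_0>0$ such that every policy has $\worst(n)\ge c_0\sqrt{Kn}$ for $n\ge K$~\cite{ACFS}.
\item[(F4)] If a policy is consistent and $p_i<p^*<1$, then for every $\epsilon>0$,
\[
P\bigl(n_i(n)\ge(1-\epsilon)\ln n/\kl(p_i,p^*)\bigr)\to1
\]
\cite[Theorem 2]{LR}. The resulting \textit{Lai--Robbins coefficient} of $\ln n$ in the regret is $\sum_{i:\Delta_i>0}\Delta_i/\kl(p_i,p^*)$.
\end{itemize}

\subsection*{Satisficing Value Functions}

A \textit{weight} is a nondecreasing function $w:\{1,2,\dots\}\to(0,\infty)$. The agent first tries each action once. After $t\ge K$ steps, it holds an aspiration level $R_t$ and next chooses an action that maximizes
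\begin{equation}\label{eq:value}
V_i=w(n_i)(E_i-R_t).
\end{equation}
$RS$ is the case $w(k)=k$.

\subsection*{Fixed and Learned Aspiration Levels}

For a fixed level $R_t=R$, the \textit{satisficing regret} is $\sum_i(R-p_i)^+\EE[n_i(n)]$~\cite{Michel}. We say that a value function \textit{satisfices uniformly} if, for every $0<R<p_1\le1$, this quantity is bounded uniformly in $n$ and in $p_2,\dots,p_K$. Thus the bound must not deteriorate when an unsatisfactory action lies just below $R$. This requirement was emphasized by Feng et al.~\cite{Feng}.

An \textit{aspiration rule} is any method of choosing a real number $R_t$, and of breaking ties, from the entire history. It may be randomized, and it need not converge or stay in $[0,1]$. The only restriction is that all actions are measured against the same level. We say that a value function \textit{optimizes efficiently} if some aspiration rule achieves
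\[
\regret(n;p)=O(\ln n)\ \text{ for every }p,\qquad \worst(n)=O(n^{1-c})\ \text{ for some }c>0.
\]
This asks for less than UCB1 provides~\cite{ACF}.

\section*{Results}

\subsection*{Analysis}

\subsubsection*{Incompatibility of Satisficing and Optimizing}

\begin{prop}[Incompatibility]\label{prop:main}
Let $K\ge3$. There is no weight $w$ for which the value function \eqref{eq:value} both satisfices uniformly and optimizes efficiently.
\end{prop}

The proof rests on three claims. The first identifies actions that no aspiration level can select.

\begin{claim}\label{claim:block}
\textup{(a)} An action maximizes $V_i$ for some real $R_t$ if and only if it maximizes the index $E_i+\lambda/w(n_i)$ for some real $\lambda$.

\textup{(b)} Let $\ell(k)=r-x/w(k)$ for real $r$ and $x$. Suppose that three actions $j,b,g$ satisfy
\[
n_j\le n_b\le n_g,\qquad E_j>\ell(n_j),\qquad E_b\le\ell(n_b),\qquad E_g>\ell(n_g).
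\]
Then $b$ is not chosen, whatever the aspiration level.
\end{claim}

\begin{proof}[Proof (Claim \ref{claim:block})]
We have $E_i+\lambda/w(n_i)=R_t+(V_i+\lambda)/w(n_i)$. Given $R_t$, take $\lambda=-\max_iV_i$. Given $\lambda$, take $R_t$ equal to the largest index. In both cases the two sets of maximizers coincide, which proves (a).

For (b), write the index of action $i$ as
\[
r+\bigl(E_i-\ell(n_i)\bigr)+\frac{\lambda-x}{w(n_i)}.
\]
If $\lambda\ge x$, the index of $j$ is strictly larger than that of $b$. If $\lambda\le x$, the index of $g$ is.
\end{proof}

The second claim is the central step. It says that the agent cannot compare two good actions accurately without also trying every other action many times.

\begin{claim}\label{claim:tie}
Let $p_1=p_2=p^*\in(0,1)$ and $j\ge3$. There are constants $m_0,\theta,q>0$, depending only on $p^*$, with the following property. For every weight, every aspiration rule, every $n\ge K$, and every integer $m$ with $m_0\le m\le\theta\,(n/\worst(n))^2$,
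\[
P\bigl(w(n_j(n))\ge w(m)/\sqrt m\,\bigr)\ge q .
\]
\end{claim}

\begin{proof}[Proof (Claim \ref{claim:tie})]
\textit{Step 1: attaching rewards to roles.}
The rule can influence which of actions 1 and 2 gets ahead, so we generate their rewards by rank. Call the one with the larger count the \textit{leader} and the other the \textit{follower}. At equal counts, the leader is the one with the larger total reward. If the totals are also equal, whichever is chosen next is regarded as the leader. A follower can be chosen only when its count is strictly smaller than the leader's, because otherwise its value is strictly smaller for every $R_t$.

Let $A_1,A_2,\dots$ and $B_1,B_2,\dots$ be independent Bernoulli variables with mean $p^*$. The initial rewards of actions 1 and 2 are $A_1$ and $B_1$. Afterwards, a leader chosen with count $k$ receives $A_{k+1}$, and a follower chosen with count $k$ receives $B_{k+1}$. The larger count always equals the number of $A$'s used, and the smaller count equals the number of $B$'s used. Each reward is therefore a fresh variable, and the process has the correct law.

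Write $A[k]$ and $B[k]$ for the means of the first $k$ terms. At all times,
\begin{equation}\label{eq:roles}
E_{\mathrm{leader}}\ge A[n_{\mathrm{leader}}],\qquad E_{\mathrm{follower}}\le B[n_{\mathrm{follower}}].
\end{equation}
Indeed, these inequalities hold after the initial trials, and receiving a reward preserves them. The roles are exchanged only at equal counts, and an exchange gives the larger total to the leader, which also preserves them.

\textit{Step 2: the follower is blocked.}
Let $G$ be the event that
\[
A[k]\ge p^*-1/\sqrt m\ \text{ for all }k\ge m,\qquad B[m]\le p^*-2/\sqrt m .
\]
The two conditions are independent. The first has probability at least $1-e^{-2}$ by (F1). The probability of the second has a positive limit by the central limit theorem. We can thus choose $q>0$ and $m_0\ge4/(1-p^*)^2$ such that $P(G)\ge3q$ for all $m\ge m_0$.

Suppose that $G$ occurs and that $w(n_j(n))<w(m)/\sqrt m$. Put
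\[
\ell(k)=p^*-\frac1{\sqrt m}-\frac{w(m)}{\sqrt m\,w(k)} .
\]
Throughout the first $n$ steps, $n_j<m$ and $\ell(n_j)<0\le E_j$. Whenever the follower has count $m$, Eq.~\eqref{eq:roles} gives $E_{\mathrm{follower}}\le\ell(m)$ and $E_{\mathrm{leader}}>\ell(n_{\mathrm{leader}})$. By Claim~\ref{claim:block}(b), the follower is then not chosen, so the smaller count never exceeds $m$. Consequently,
\begin{equation}\label{eq:three}
3q\le P\bigl(w(n_j(n))\ge w(m)/\sqrt m\,\bigr)+P(n_1(n)\le m)+P(n_2(n)\le m).
\end{equation}

\textit{Step 3: blocking is costly on a nearby instance.}
Return to the usual representation with one reward sequence for each action. Fix $b\in\{1,2\}$, let $F=\{n_b(n)\le m\}$, and let $P'$ be the law when $p_b$ is raised to $p'=p^*+1/\sqrt m$. The event $F$ depends on the rewards of $b$ only through the first $m$. By the Cauchy--Schwarz inequality,
\[
P(F)^2\le P'(F)\Bigl(1+\frac1{m\,p'(1-p')}\Bigr)^m\le\Gamma P'(F),\qquad \Gamma=\exp\frac{2}{p^*(1-p^*)} .
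\]
If $\theta\le c_0^2/2$, then $m\le n/2$ by (F3). Under $P'$, every action other than $b$ has a gap of at least $1/\sqrt m$, so $\worst(n)\ge P'(F)\,n/(2\sqrt m)$. It follows that $P(F)^2\le2\Gamma\sqrt\theta$. For small $\theta$ we obtain $P(F)\le q$, and Eq.~\eqref{eq:three} proves the claim.
\end{proof}

The third claim shows that a slowly growing weight is too tolerant of actions just below the aspiration level.

\begin{claim}\label{claim:slow}
If $w(k)=O(\sqrt k\,\ln(k+1))$, then \eqref{eq:value} does not satisfice uniformly.
\end{claim}

\begin{proof}[Proof (Claim \ref{claim:slow})]
Let $R=1/2$ and $p=(3/4,\,1/2-\epsilon,\,0,\dots,0)$. Define
\[
Z_k=k\bigl(E_2[k]-\tfrac12\bigr),\qquad \tau=\min\Bigl\{k\ge1:\ Z_k\le-\frac{w(1)\,k}{2w(k)}\Bigr\}.
\]
With probability $1/4$, independently of $\tau$, the first reward of action 1 is 0. All actions other than 2 then have value $-w(1)/2$, so action 2 is chosen until its count reaches $\tau$. The supremum over $n$ of the satisficing regret is therefore at least $\epsilon\,\EE[\tau]/4$. We may assume that $\EE[\tau]<\infty$.

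The increasing function $g(k)=\sum_{i=1}^k1/(\sqrt i\,\ln(i+1))$ is $O(\sqrt k/\ln(k+1))$. Hence $-Z_\tau\ge c\,g(\tau)$ for a constant $c>0$ that depends only on $w$. Let $\sigma\le\tau$ be the first $k$ with $Z_k<0$. Wald's identity gives
\[
\epsilon\,\EE[\tau]=-\EE[Z_\tau]\ge c\,\EE[g(\sigma)]=c\sum_{i\ge1}\frac{P(\sigma\ge i)}{\sqrt i\,\ln(i+1)} .
\]
As $\epsilon\to0$, $P(\sigma\ge i)$ tends to the probability that a simple symmetric random walk stays nonnegative for $i-1$ steps. This equals $2^{-(i-1)}\binom{i-1}{\lfloor(i-1)/2\rfloor}$, which is of order $1/\sqrt i$. Since $\sum_i1/(i\ln(i+1))$ diverges, Fatou's lemma gives $\epsilon\,\EE[\tau]\to\infty$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:main})]
Suppose that an aspiration rule optimizes efficiently, with $\worst(n)=O(n^{1-c})$. Consider the instance
\[
p^\circ=(1/2,\,1/2,\,0,\dots,0).
\]
For large $m$, Claim~\ref{claim:tie} applies with $n=\lceil m^{1/c}\rceil$. Also, $\EE[n_3(n)]=O(\ln n)=O(\ln m)$. By Markov's inequality, there is a constant $C_1$ with $P(n_3(n)>C_1\ln m)<q$. The event in Claim~\ref{claim:tie} thus intersects $\{n_3(n)\le C_1\ln m\}$, and so
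\begin{equation}\label{eq:recursion}
w(m)\le\sqrt m\;w(\lfloor C_1\ln m\rfloor)\qquad\text{for all }m\ge m_1 .
\end{equation}
Enlarge $m_1$ so that $1\le C_1\ln m\le\sqrt m$ for $m\ge m_1$, and let $C_2=\max_{k\le m_1}w(k)/k$. Induction using Eq.~\eqref{eq:recursion} gives $w(m)\le C_2m$ for all $m$. Substituting this into the right-hand side of Eq.~\eqref{eq:recursion} gives $w(m)=O(\sqrt m\,\ln m)$. By Claim~\ref{claim:slow}, the value function does not satisfice uniformly.
\end{proof}

\subsubsection*{Trade-off between Two Kinds of Regret}

For weights of polynomial growth, the failure to optimize is itself polynomial.

\begin{prop}[Trade-off]\label{prop:trade}
Suppose that $w(k)/k^\alpha\to1$ with $\alpha>1/2$, and let $p_1=p_2=p^*\in(0,1)$. There is a constant $c>0$, depending only on $w$ and $p^*$, such that for every $n\ge K$ and every aspiration rule, even one that knows $n$,
\[
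\regret(n;p)\ge c\,\Bigl(\frac n{\worst(n)}\Bigr)^{2-1/\alpha}\sum_j\Delta_j .
\]
\end{prop}

\begin{proof}
Let $m=\lfloor\theta(n/\worst(n))^2\rfloor$ and $j\ge3$. The ratio $w(k)/k^\alpha$ is bounded above and away from zero. If $m\ge m_0$, Claim~\ref{claim:tie} therefore gives $n_j(n)\ge c'm^{1-1/(2\alpha)}$ with probability at least $q$, where $c'>0$ depends only on $w$. If $m<m_0$, then $n/\worst(n)$ is bounded by a constant, and $n_j(n)\ge1$ suffices. Multiply by $\Delta_j$ and sum.
\end{proof}

For $RS$ this gives, with an absolute constant $c>0$,
\begin{equation}\label{eq:product}
\regret(n;p^\circ)\cdot\worst(n)\ge c\,(K-2)\,n .
\end{equation}
For fixed $K\ge3$, logarithmic regret on the single instance $p^\circ$ thus forces a worst-case regret of order at least $n/\ln n$. Conversely, a rule with the minimax rate has regret of order $\sqrt n$ on $p^\circ$.

\subsubsection*{The Coefficient of Logarithmic Regret}

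There is also a price when the optimal action is unique. As usual for asymptotic bounds, the rule here does not depend on the horizon.

\begin{prop}[Asymptotic Lower Bound]\label{prop:coef}
Suppose that $w(k)/k^\alpha\to1$ with $\alpha>0$ and that the aspiration rule is consistent. If action 1 is the unique optimal action and $p^*<1$, then for every $j\ne1$,
\begin{equation}\label{eq:coef}
\liminf_{n\to\infty}\frac{\EE[n_j(n)]}{\ln n}\ge\frac{(\Delta/\Delta_j)^{1/\alpha}}{\kl(p^*-\Delta,p^*)} .
\end{equation}
In particular, for $RS$,
\begin{equation}\label{eq:coefRS}
\liminf_{n\to\infty}\frac{\regret(n;p)}{\ln n}\ge\frac{(K-1)\,\Delta}{\kl(p^*-\Delta,p^*)} .
\end{equation}
\end{prop}

\begin{proof}
Let $b$ be an action with gap $\Delta$. For $j=b$, the assertion follows from (F4), so let $j\ne b$. Fix $0<\eta<\Delta/2$ and put $m=\lfloor(1-\eta)\ln n/\kl(p^*-\Delta,p^*)\rfloor$. With probability tending to 1, the following all hold:
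\begin{itemize}
\item $n_b(n)>m$, by (F4);
\item $n_1(2m)>m$, by consistency and Markov's inequality;
\item $|E_i[k]-p_i|<\eta$ for all $i$ and all $k\ge\sqrt m$, by (F1).
\end{itemize}
Consider the moment at which $b$ is chosen with count $m$. This is after step $2m$, so $n_1\ge m$. For
\[
\ell(k)=p^*-\eta-(\Delta-2\eta)\,w(m)/w(k),
\]
we have $E_1>\ell(n_1)$ and $E_b\le\ell(m)$. By Claim~\ref{claim:block}(b), either $n_j>m$ or $E_j\le\ell(n_j)$.

In the second case, $E_j\ge0$ implies $w(n_j)\ge(\Delta-2\eta)w(m)$, so $n_j\ge\sqrt m$ when $m$ is large. Then $E_j>p^*-\Delta_j-\eta$, and $E_j\le\ell(n_j)$ improves this to $w(n_j)\ge w(m)(\Delta-2\eta)/\Delta_j$. In both cases,
\[
n_j(n)\ge(1-o(1))\,m\,\bigl((\Delta-2\eta)/\Delta_j\bigr)^{1/\alpha}.
\]
Take expectations and let $\eta\to0$.
\end{proof}

Thus $RS$ loses as much on every inferior action as it must lose on the second-best one. By strict convexity, $x/\kl(p^*-x,p^*)$ is strictly decreasing in $x$. The bound \eqref{eq:coefRS} therefore exceeds the Lai--Robbins coefficient unless all inferior actions have the same reward probability. The ratio tends to $K-1$ when one gap tends to zero and the others stay fixed.

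\subsubsection*{An Optimal Aspiration Rule}

We now match both lower bounds. Let $w(k)=k^\alpha$ with $\alpha>1/2$, and put
\[
\beta=1-\frac1{2\alpha},\qquad f(t)=\ln\bigl(t(1+\ln t)^2\bigr).
\]
Choose a nondecreasing sequence $(h_t)_{t\ge K}$ such that $h_K=1$, $h_t/t$ is nonincreasing, and $h_t^\beta/\ln t\to\infty$. Examples are $h_t=(t/K)^s$ with $0<s\le1$. Note that $h_t\le t/K$.

If $n_i\ge h_t$, set $U_i=E_i$. Otherwise, let $U_i$ be the largest $u\in[E_i,1]$ that satisfies
\[
n_i\,\kl(E_i,u)\le f(t)\qquad\text{and}\qquad n_i^\alpha(u-E_i)\le h_t^{\alpha-1/2}.
\]
The aspiration rule is
\begin{equation}\label{eq:rule}
R_t=\max_iU_i .
\end{equation}
An optimistic level of this kind is used in regret balancing~\cite{APP}. The first constraint is that of KL-UCB~\cite{GC}. The removal of optimism from well-tried actions follows MOSS~\cite{AB} and kl-UCB$^{++}$~\cite{MG}.

\begin{prop}[Matching Upper Bounds]\label{prop:upper}
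Under rule \eqref{eq:rule}, with any tie-breaking, the following hold.
\begin{itemize}
\item[\textup{(a)}] For every $p$, $\regret(n;p)\le16\,h_n^\beta\sum_{j:\Delta_j>0}\Delta_j^{1-1/\alpha}+O(1)$ as $n\to\infty$.
\item[\textup{(b)}] For $n\ge K$, $\worst(n)\le C_\alpha\bigl(n/\sqrt{h_n}+Kh_n^\beta\bigr)$, where $C_\alpha$ depends only on $\alpha$.
\item[\textup{(c)}] If $\alpha\ge1$, the rule is consistent. On every instance covered by Proposition~\ref{prop:coef}, $\EE[n_j(n)]/\ln n$ converges to the right-hand side of \eqref{eq:coef}.
\end{itemize}
\end{prop}

We first bound the shortfall $\gamma_t=(p^*-R_t)^+$ of the aspiration level.

\begin{claim}\label{claim:short}
We have $\EE[\gamma_t]\le C/\sqrt{h_t}$, where $C$ depends only on $\alpha$. Moreover, $\sum_tP(\gamma_t>\eta)<\infty$ for every $\eta>0$.
\end{claim}

\begin{proof}[Proof (Claim \ref{claim:short})]
Let action 1 be optimal and write $h=h_t$. If $\gamma_t>\gamma>0$, then $k=n_1$ satisfies $E_1[k]\le U_1<p^*-\gamma$, and one of the following holds:
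\[
k\ge h;\qquad k\,\kl(E_1[k],p^*-\gamma)>f(t);\qquad k<h\ \text{ and }\ E_1[k]<p^*-\gamma-h^{\alpha-1/2}k^{-\alpha}.
\]
We apply (F1) to the first case, and (F2) with a union bound over $k$ to the second. In the third case, we apply (F1) to each range $h2^{-s-1}\le k<h2^{-s}$, $s=0,1,\dots$, on which the deviation exceeds $\gamma+2^{\alpha s}/\sqrt h$. This gives
\[
P(\gamma_t>\gamma)\le e^{-2h\gamma^2}+\min\Bigl\{1,\frac{e^{-f(t)}}{2\gamma^2}\Bigr\}+\sum_{s\ge0}\exp\bigl(-h2^{-s}\gamma^2-2^{(2\alpha-1)s}\bigr).
\]
The integrals of these terms over $\gamma>0$ are at most $h^{-1/2}$, $\sqrt{2/t}$, and $h^{-1/2}\sum_s2^{s/2}\exp(-2^{(2\alpha-1)s})$, respectively. Since $h\le t$, the first assertion follows.

For the second, let $\gamma=\eta\le1$. Comparing $2^s$ with $h^{1/(2\alpha)}$ shows that $h2^{-s}+2^{(2\alpha-1)s}\ge h^\beta$. The third term is thus at most
\[
e^{-\eta^2h^\beta/2}\sum_s\exp\bigl(-2^{(2\alpha-1)s}/2\bigr).
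\]
This and the first term are summable in $t$ because $h_t^\beta/\ln t\to\infty$. The second term is summable by the choice of $f$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:upper})]
Call an action $i$ with $U_i=R_t$ a \textit{witness}. The action $j$ chosen in step $t+1$ has $V_j\ge V_i$, so
\begin{equation}\label{eq:witness}
n_j^\alpha(R_t-E_j)\le n_i^\alpha(R_t-E_i)\le h_t^{\alpha-1/2}.
\end{equation}

(a) Suppose that an inferior action $j$ is chosen with count $k$ while $\gamma_t\le\Delta_j/2$ and $K\le t<n$. By Eq.~\eqref{eq:witness}, either $E_j[k]>p_j+\Delta_j/4$ or $k\le(4/\Delta_j)^{1/\alpha}h_n^\beta$. By (F1), the expected number of such steps is at most
\begin{equation}\label{eq:count}
8/\Delta_j^2+16\,\Delta_j^{-1/\alpha}h_n^\beta .
\end{equation}
The expected number of steps with $\gamma_t>\Delta_j/2$ is finite by Claim~\ref{claim:short}. This proves (a).

(b) Since $h_t\ge h_nt/n$, the steps in which the chosen action has a gap smaller than $2\gamma_t$ contribute at most $2\sum_{t<n}\EE[\gamma_t]\le4Cn/\sqrt{h_n}$. Actions with $\Delta_j\le1/\sqrt{h_n}$ contribute at most $n/\sqrt{h_n}$. By Eq.~\eqref{eq:count}, the remaining choices of any other action, including its initial trial, contribute at most
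\[
1+8\sqrt{h_n}+16\max\{\sqrt{h_n},\,h_n^\beta\}.
\]
As $K\sqrt{h_n}\le n/\sqrt{h_n}$, this proves (b).

(c) Let action 1 be the unique optimal action, and fix $0<\eta<\Delta/2$. Let $N$ be the number of $t$ with $\gamma_t>\eta$. Let $Y$ be the largest $k$ such that $|E_i[k]-p_i|>\eta$ for some $i$, or 0 if there is none. Both have finite expectation, by Claim~\ref{claim:short} and (F1). If $\gamma_t\le\eta$ and an action $j\ne1$ with $n_j>Y$ is chosen, Eq.~\eqref{eq:witness} gives
\begin{equation}\label{eq:good}
n_j(\Delta_j-2\eta)^{1/\alpha}\le n_i(R_t-E_i)^{1/\alpha}\le t^\beta .
\end{equation}
Hence inferior actions are chosen at most $N+K(1+Y+C't^\beta)$ times in the first $t$ steps, where $C'=(\Delta-2\eta)^{-1/\alpha}$. Let $T$ be the last $t\ge K$ with $n_1(t)<t/2$, or 0 if there is none. Since $\beta<1$, $T$ is at most a constant multiple of $1+N+Y$. In particular, $\EE[T]<\infty$.

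For $t>T$ and $\gamma_t\le\eta$, we bound the middle term of Eq.~\eqref{eq:good} more precisely. If the witness is action 1, this term is zero because $n_1\ge t/2\ge h_t$. If the witness has $n_i\le Y$, it is at most $Y$. Otherwise,
\[
E_i\le p^*-\Delta+\eta<p^*-\eta\le R_t\qquad\text{and}\qquad n_i\,\kl(E_i,R_t)\le f(n).
\]
Let $\rho(x,y)=(y-x)^{1/\alpha}/\kl(x,y)$ for $x<y$. The function $\kl$ is convex in each argument and vanishes on the diagonal, and $\alpha\ge1$. Therefore $\rho$ does not increase when the interval $[x,y]$ is enlarged. The middle term is thus at most $f(n)\rho_\eta$, where $\rho_\eta=\rho(p^*-\Delta+\eta,\,p^*-\eta)$. Altogether,
\[
n_j(n)\le1+N+T+Y+\frac{Y+f(n)\rho_\eta}{(\Delta_j-2\eta)^{1/\alpha}} .
\]
Taking expectations proves consistency. Dividing by $\ln n$ and letting $n\to\infty$ and then $\eta\to0$ gives an upper limit that matches Proposition~\ref{prop:coef}.
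\end{proof}

For $RS$, parts (a) and (b) give $\regret(n;p^\circ)\le16K\sqrt{h_n}+O(1)$ and $\worst(n)=O(n/\sqrt{h_n})$. The trade-off \eqref{eq:product} is therefore tight up to a constant for every admissible $(h_t)$ and large $n$. \textit{With $h_t=t/K$, $RS$ attains both the minimax rate $\sqrt{Kn}$ and the smallest coefficient \eqref{eq:coefRS} available to it, without knowing the instance or the horizon.}

For $K\ge3$ and $\alpha>1/2$, we also obtain the best worst-case regret over all aspiration rules, up to factors depending only on $\alpha$:
\begin{equation}\label{eq:minimax}
\inf\worst(n)\asymp
\begin{cases}
\sqrt{Kn}, & 1/2<\alpha\le1,\\[2pt]
K^{\alpha/(3\alpha-1)}\,n^{(2\alpha-1)/(3\alpha-1)}, & \alpha\ge1.
\end{cases}
\end{equation}
The upper bounds follow from (b) with $h_t=t/K$ and $h_t=(t/K)^{2\alpha/(3\alpha-1)}$, respectively. The lower bounds follow from (F3) and from Proposition~\ref{prop:trade}, using $\regret(n;p^\circ)\le\worst(n)$.

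\subsubsection*{The Threshold at the Square Root}

Each of the two abilities in Proposition~\ref{prop:main} is attainable by itself. Every power weight has exactly one of them.

\begin{prop}[Dichotomy]\label{prop:dich}
Let $K\ge3$ and $w(k)=k^\alpha$ with $\alpha>0$. The value function \eqref{eq:value} satisfices uniformly if and only if $\alpha>1/2$. It optimizes efficiently if and only if $\alpha\le1/2$.
\end{prop}

The two ``only if'' statements follow from Claim~\ref{claim:slow} and Proposition~\ref{prop:trade}. The converses are proved in Supplementary Information A.

\subsubsection*{When the Value Function is Not a Product}

The product form cannot be dropped from Proposition~\ref{prop:main}. Consider
\begin{equation}\label{eq:repair}
\widetilde V_i=
\begin{cases}
E_i-R_t, & E_i>R_t,\\
-\,n_i\exp\bigl(n_i\,\kl(E_i,R_t)\bigr), & E_i\le R_t .
\end{cases}
\end{equation}
The second line is a monotone transform of the IMED index of Honda and Takemura~\cite{HT}, with the aspiration level in place of the highest mean reward.

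\begin{prop}[A Value Function with Both Abilities]\label{prop:repair}
The value function \eqref{eq:repair} satisfices uniformly. It also has an aspiration rule that attains the Lai--Robbins coefficient on every instance and has $\worst(n)=O(\sqrt{Kn\ln n})$.
\end{prop}

The proof is given in Supplementary Information B.

\subsection*{Comparison with Other Algorithms}

\subsubsection*{UCB and Thompson Sampling}

UCB1 satisfies $\EE[n_j(n)]\le8\ln n/\Delta_j^2+1+\pi^2/3$ for each inferior action on every instance~\cite{ACF}, which implies $\worst(n)=O(\sqrt{Kn\ln n})$. Thompson sampling has the same worst-case bound and attains the Lai--Robbins coefficient~\cite{AG}. For $K\ge3$, Propositions~\ref{prop:trade} and~\ref{prop:coef} show that no aspiration rule gives $RS$ either set of guarantees. For $K=2$, rule \eqref{eq:rule} with $h_t=t/2$ makes $RS$ optimal both asymptotically and in minimax rate.

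\subsubsection*{Existing Models of Aspiration Learning}

Gilboa and Schmeidler~\cite{GS} studied the value $n_i(E_i-R)$ with an aspiration level that is realistic but occasionally ambitious. They proved that optimal actions are chosen with limiting frequency one. Regret balancing~\cite{APP} uses the same value with an optimistic level and gives regret bounds of square-root order in $n$, up to logarithms. These works analyze particular rules, whereas Propositions~\ref{prop:trade}--\ref{prop:upper} determine the best performance of any rule. Finite satisficing regret at a given level is known for other algorithms~\cite{Michel}, including uniformly in the gaps below the level~\cite{Feng}.

\subsubsection*{Count-based Exploration Bonuses}

By Claim~\ref{claim:block}(a), our lower bounds apply to every index $E_i+\lambda_t/w(n_i)$, however $\lambda_t$ is adapted to the data. The weight $w(k)=k$ covers the Gaussian reward-biased maximum likelihood index of Liu et al.~\cite{Liu}, for which logarithmic regret is known under suitable tuning. The weight $w(k)=1+k$ covers the selection rule of AlphaGo Zero~\cite{Silver} with a uniform prior, applied to a bandit after one trial of each action.

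The closest negative result that we know is that of Kolter and Ng~\cite{KN}. They showed that a bonus with a fixed coefficient that decays faster than $1/\sqrt{n_i}$ can abandon a better action permanently. Letting the coefficient grow removes that defect. Proposition~\ref{prop:trade} shows that a polynomial loss remains under every such adjustment.

\section*{Discussion}

We have determined how well $RS$ can perform when its aspiration level is learned. It can be made minimax optimal and can have logarithmic regret whenever the optimal action is unique. With three or more actions, however, it cannot match UCB or Thompson sampling. No other weight removes this limitation while keeping uniform satisficing.

Both the strength and the weakness of $RS$ come from equalizing the accumulated deficits $n_i(R-E_i)$. At a fixed level, this bounds the loss on an unsatisfactory action however close it is to $R$. With a learned level, it means that the deficit needed to examine one close competitor is also incurred on every poor action. Equation~\eqref{eq:minimax} gives the linear weight of $RS$ a distinguished place: it is the largest power compatible with the minimax rate.

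Our lower bounds assume one level shared by all actions and statistics that are never reset. Algorithms with a separate level for each action, or with restarts, are outside their scope. The trade-off of Proposition~\ref{prop:trade} concerns instances with tied optimal actions, as arise when two actions are duplicates. For $\alpha<1$, we have not determined the best coefficient of $\ln n$. It also remains to be seen whether the abilities of Eq.~\eqref{eq:repair} extend to tasks with state transitions.

\section*{Supplementary information}

\subsection*{A. Completion of the Proof of Proposition \ref{prop:dich}}

\textit{Efficient optimizing for $\alpha\le1/2$.}
We show that an aspiration rule can reproduce UCB1. Put $x_i=n_i^{-\alpha}$ and $\phi(x)=\sqrt{2\ln t}\;x^{1/(2\alpha)}$. UCB1 chooses an action $b$ that maximizes $E_i+\phi(x_i)$. Let $\lambda=\phi'(x_b)$. Since $\phi$ is convex, every $i$ satisfies
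\[
E_i+\lambda(x_i-x_b)\le E_i+\phi(x_i)-\phi(x_b)\le E_b .
\]
Thus $b$ maximizes $E_i+\lambda/w(n_i)$. By Claim~\ref{claim:block}(a), an aspiration rule can select it.

\medskip\noindent
\textit{Uniform satisficing for $\alpha>1/2$.}
Let $p_1>R$ and $D=\sup_kk^\alpha(R-E_1[k])^+$, so that $V_1\ge-D$ at all times. By (F1),
\[
P(D>y)\le\exp\bigl(-2y^{1/\alpha}(p_1-R)^2\bigr),
\]
so $D$ has finite moments of all orders. For an action $j$ with $p_j=R-\epsilon<R$, define
\[
Z_k=k(E_j[k]-R),\qquad \tau=\min\{k\ge1:\ Z_k<-Dk^{1-\alpha}\}.
\]
Action $j$ is chosen at most $\tau$ times, so it suffices to bound $\epsilon\,\EE[\tau]$. Because $\tau$ is stochastically nondecreasing in $p_j$, the case $p_j<R/2$ follows from the case $p_j=R/2$ at the cost of a factor 2. We therefore assume that $p_j\ge R/2$.

Condition on $D$, which is independent of the rewards of $j$. Fix an integer $m\ge1$ and put
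\[
\sigma=\min\{\tau,m\},\qquad \nu=(1-\alpha)^+<\tfrac12,\qquad v=1+D\,\EE[\sigma^\nu].
\]
Since $Z_\sigma\ge-1-D\sigma^\nu$, Wald's identity gives $\epsilon\,\EE[\sigma]\le v$. The martingale $M_k=Z_k+\epsilon k$ satisfies $\EE|M_\sigma|=2\,\EE[M_\sigma^-]\le2v$. Its increments have absolute value at least $\delta=\min\{R/2,\,1-R\}$.

Burkholder's inequality~\cite[Theorem 3.1]{Burk} states that the square root $S$ of the sum of squared increments of a martingale $(X_k)$ satisfies $P(S>s)\le3\sup_k\EE|X_k|/s$. Applied to $M$ stopped at $\sigma$, it gives $P(\sqrt\sigma>s)\le6v/(\delta s)$. Integrating this bound yields
\[
\EE[\sigma^\nu]\le Cv^{2\nu},\qquad C=\frac{(6/\delta)^{2\nu}}{1-2\nu}.
\]
Hence $v\le1+CDv^{2\nu}$. Since $1\le v<\infty$, we obtain $v\le(1+CD)^{1/(1-2\nu)}$. Letting $m\to\infty$ and averaging over $D$, we conclude that
\[
\epsilon\,\EE[\tau]\le\EE\bigl[(1+CD)^{1/(1-2\nu)}\bigr].
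\]
The right-hand side is finite and depends only on $\alpha$, $R$, and $p_1$. \qed

\subsection*{B. Proof of Proposition \ref{prop:repair}}

\textit{Fixed level.}
Let $p_1>R$. Let $D$ be the larger of 1 and the supremum of $k\exp(k\,\kl(E_1[k],R))$ over all $k$ with $E_1[k]\le R$. Then $\widetilde V_1\ge-D$ at all times. By (F2), for $y\ge1$,
\[
P(D>y)\le\frac1y\sum_kk\,e^{-2k(p_1-R)^2},
\]
so $\EE[\sqrt D]<\infty$. Let $p_j<R$ and $Z_k=k(E_j[k]-R)$. If $j$ is chosen with count $k$, then $\widetilde V_j\ge-D$. Either $Z_k>0$, or Pinsker's inequality gives $2Z_k^2/k\le\ln(D/k)\le D/k$. Thus $Z_{n_j(n)}\ge-1-\sqrt D$ for all $n$. Wald's identity gives
\[
(R-p_j)\,\EE[n_j(n)]\le1+\EE[\sqrt D],
\]
which proves uniform satisficing.

\medskip\noindent
\textit{Learned level.}
Let $U_i$ be the largest $u\in[E_i,1]$ with $n_i\,\kl(E_i,u)\le f(t)-\ln n_i$, and let $R_t=\max_iU_i$. The resulting policy is a variant of the upper confidence rules in~\cite{Lai,GC}, and the analysis follows their pattern. An action with $U_i=R_t$ has $\widetilde V_i\ge-e^{f(t)}$. Hence the chosen action $j$ satisfies $n_j\,\kl(E_j,R_t)\le f(t)$.

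Write $\gamma_t=(p^*-R_t)^+$, and let $0<\eta<\Delta_j/2$. By (F1), the expected number of choices of $j$ with $K\le t<n$ and $\gamma_t\le\eta$ is at most
\begin{equation}\label{eq:last}
\frac{f(n)}{\kl(p_j+\eta,\,p^*-\eta)}+\frac1{2\eta^2}.
\end{equation}
Let action 1 be optimal. If $\gamma_t>\gamma$, then some $k\le t$ satisfies
\begin{equation}\label{eq:under}
E_1[k]<p^*-\gamma,\qquad k\,\kl(E_1[k],p^*-\gamma)>f(t)-\ln k .
\end{equation}
By (F2), this has probability at most $e^{-f(t)}\sum_kke^{-2k\gamma^2}$, which is summable in $t$. Together with Eq.~\eqref{eq:last} and $\eta\to0$, this gives the Lai--Robbins coefficient.

For the worst case, the first part of (F2) and the inequality $x-\ln x\ge1$ show that Eq.~\eqref{eq:under} implies
\[
k\,\kl(E_1[k],p^*)>y:=f(t)+1+\ln(2\gamma^2).
\]
The deviation inequality of Garivier and Capp\'e~\cite[Theorem 10]{GC} states that, for $y>1$ and $t\ge2$,
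\[
P\bigl(\exists k\le t:\ E_1[k]<p^*,\ k\,\kl(E_1[k],p^*)>y\bigr)\le e\,\lceil y\ln t\rceil\,e^{-y}.
\]
For $t^{-1/2}\le\gamma\le1$, the right-hand side is $O(1/(t\gamma^2))$, so $\EE[\gamma_t]=O(t^{-1/2})$. The steps in which the chosen action has a gap smaller than $4\gamma_t$ therefore contribute $O(\sqrt n)$ to the regret. By Eq.~\eqref{eq:last} with $\eta=\Delta_j/4$, the expected number of other choices of $j$ is $O(\ln n/\Delta_j^2)$. Treating gaps below and above $\sqrt{K\ln n/n}$ separately gives $\worst(n)=O(\sqrt{Kn\ln n})$. \qed

\end{document}
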